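\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\ins}[1]{\mathsf{#1}}

\title{Repeated Pontryagin differences and the worst-case complexity of robust controllable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case complexity of the $N$-step robust controllable set of a linear system with box constraints. With $p$ disturbance inputs, the known exact constrained zonotope representation has $O(2^{pN})$ generators. For each $p$, one fixed, stable, time-invariant system is constructed for which every exact constrained or hybrid zonotope representation needs at least $2^{pN}$ generators. The set has doubly exponentially many facets. Any exact description by polynomial constraints and auxiliary variables has exponential size, as does any such description of a feedback law that is admissible on the whole set. Membership in the set is EXPTIME-complete, so no polynomial-time algorithm exists, and membership up to a tolerance given in binary is PSPACE-complete. None of these results relies on a complexity assumption. As a consequence, quantified linear programming is EXPTIME-complete.
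\end{abstract}

\section{Introduction}

The robust controllable set collects the states from which feedback can enforce state and input constraints for $N$ steps against every admissible disturbance. It is computed by a recursion that goes back to \cite{BR}, and it is the largest possible feasible region of a robust Model Predictive Control (MPC) scheme with that horizon. Each step of the recursion consists of a Pontryagin difference, a Minkowski sum, and an intersection.

No known set representation makes all three operations cheap. The halfspace representation (H-Rep) handles the Pontryagin difference well and the Minkowski sum poorly. Constrained zonotopes (CG-Rep) \cite{Scott} handle sums and intersections with additive growth. Building on \cite{Althoff}, Raghuraman and Koeln \cite{RK} showed that they also represent the Pontryagin difference exactly. However, subtracting a zonotope with $p$ generators multiplies the number of generators by $2^p$, so $N$ steps give $O(2^{pN})$ generators. The same growth appears in the scenario trees of min-max MPC \cite{SM}. In the low-dimensional experiments of \cite{RK}, the representations were highly redundant, and better redundancy removal was left as future work. Later work has turned to inner-approximations \cite{Yang,Vinod}.

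The available negative results do not decide whether this growth is necessary. Yang et al.\ \cite{Yang} showed that a small CG-Rep of a Pontryagin difference cannot be found in polynomial time unless P${}={}$NP. Verifying control invariance of a polytope in H-Rep is coNP-complete \cite{VH}. Adjustable robust linear programming is NP-hard \cite{BGGN}, and quantified linear programming is coNP-hard \cite{Sub}. These results let the dimension grow, and they exclude efficient algorithms only under unproved assumptions. They leave room for a fixed system to have small exact representations, perhaps in a richer class such as hybrid zonotopes \cite{Bird}.

This paper rules out that possibility in general. For every $p\ge1$, a single stable time-invariant system, with unit boxes as state, input, and disturbance sets, is constructed with the following properties.
\begin{enumerate}[i)]
\item The smallest constrained or hybrid zonotope representation of the $N$-step set has $\Theta(2^{pN})$ generators. Thus the construction of \cite{RK} is optimal up to a factor independent of $N$. The set has $2^{\Theta(2^{pN})}$ facets and vertices (\textbf{Theorem~\ref{thm:sets}}).
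\item Every description by polynomial constraints and auxiliary variables has size $\Omega(2^{pN})$. This holds for the set and for every feedback law that is admissible on all of it (\textbf{Theorems~\ref{thm:sets}} and \textbf{\ref{thm:feedback}}).
\item With $N$ given in unary, membership is EXPTIME-complete, and membership up to a tolerance given in binary is PSPACE-complete (\textbf{Theorems~\ref{thm:exp}} and \textbf{\ref{thm:pspace}}).
\end{enumerate}
These are worst-case results for a purpose-built system of large but fixed dimension. Apart from the PSPACE result, they concern exact computation. If mixed state-input constraints and a polytopic target are allowed, seven states suffice for doubly exponential growth (\textbf{Example~\ref{ex:seven}}).

The main observation is that one Pontryagin difference by a segment can compose a convex relation with itself. Sharing two copies of a relation through a universal quantifier is a classical device \cite{FR}. It underlies the doubly exponential lower bounds for real quantifier elimination \cite{DH,Weis,BD}, but those constructions use disjunctions and nonconvex sets, which are unavailable here. Convexity is preserved below by storing discrete data on a parabola. This step is related to known small polytopes with large planar projections \cite{AZ,BFMP}. Storing a Turing machine tape in real coordinates is standard for piecewise affine systems \cite{KCG}. The PSPACE proof uses games against nature \cite{Pap} and a budget variable of the kind used in stochastic target problems \cite{BET}.

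Section~\ref{sec:notation} fixes notation and records the upper bounds. Section~\ref{sec:code} introduces the encoding, and Section~\ref{sec:prog} uses it to build a linear system that executes a program stored in its initial state. Sections~\ref{sec:sets} and~\ref{sec:comp} treat set complexity and computational complexity. Section~\ref{sec:app} applies the results to single-input systems and quantified linear programs, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:notation}

The unit hypercube is $B_\infty^n=[-1,1]^n$, and all norms and distances are $\infty$-norms. The Minkowski sum is denoted by $\oplus$. The Pontryagin difference is $Z_1\ominus Z_2=\{z\mid z+Z_2\subseteq Z_1\}$, and $Z\cap_A Y=\{z\in Z\mid Az\in Y\}$.

A constrained zonotope with $n_g$ generators is an affine image of the intersection of $B_\infty^{n_g}$ with an affine subspace. It has at most $3^{n_g}$ non-empty faces, since a face of that intersection is determined by which coordinates are fixed at $1$ and at $-1$. A hybrid zonotope \cite{Bird} has $n_b$ additional coordinates restricted to $\{-1,1\}$. It is a union of at most $2^{n_b}$ constrained zonotopes with $n_g$ generators, and it is said to have $n_g+n_b$ generators.

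Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad x_k\in X=B_\infty^n,\quad u_k\in U=B_\infty^m,\quad w_k\in W=B_\infty^p .
\end{equation}
Its robust controllable sets are the polytopes
\begin{equation}\label{eq:rec}
C_0=X,\qquad C_{N+1}=X\cap_A\big((C_N\ominus EW)\oplus(-BU)\big).
\end{equation}
Let $q=2^p$, and let $V=\{w^1,\dots,w^q\}$ be the vertex set of $W$. By convexity,
\begin{equation}\label{eq:vert}
C_N\ominus EW=\bigcap_{w\in V}(C_N-Ew).
\end{equation}
Hence $x_0\in C_N$ if and only if there is an \emph{admissible strategy}. This is a choice of inputs $u_k(w_0,\dots,w_{k-1})\in U$ that keeps $x_0,\dots,x_N$ in $X$ for all $w_0,\dots,w_{N-1}\in V$. Throughout, constants in asymptotic notation may depend on the system but not on $N$.

\begin{lem}[\cite{RK,SM}]\label{lem:upper}
The set $C_N$ has a CG-Rep with at most $(2n+m)2^{pN}$ generators. For a fixed rational system, membership of a rational point $x$ in $C_N$ can be decided in time $2^{O(N)}$ times a polynomial in the bit length of $x$.
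\end{lem}
\begin{proof}
Generator counts add under Minkowski sums and generalized intersections \cite{Scott}. By \eqref{eq:rec} and \eqref{eq:vert}, the counts satisfy $g_0=n$ and $g_{N+1}=qg_N+m+n$, which gives the bound. Membership in the resulting CG-Rep is a Linear Program (LP).
\end{proof}

The following notion covers the set representations in common use.

\begin{defn}
A \emph{description} of a set $S$ is a formula $S=\{x\mid\exists\,\zeta\in\R^{n_a}:\Psi(x,\zeta)\}$, where $\Psi$ is any Boolean combination of sign conditions on $n_p$ real polynomials of degree at most $\delta\ge1$. Its \emph{size} is $n_p+(n_a+1)\log_2(2\delta)$.
\end{defn}

In fixed dimension, a constrained or hybrid zonotope has a description of size linear in its number of generators. The graph of a ReLU network has one of size linear in its number of neurons, because $y=\max\{0,t\}$ is equivalent to $y\ge0$, $y\ge t$, $y(y-t)=0$.

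\begin{lem}[\cite{BPR}]\label{lem:bpr}
For $n_p$ real polynomials of degree at most $\delta$ in $k$ variables, the realizations of all sign conditions have, in total, at most
\[
\sum_{j=0}^k\binom{n_p}{j}4^j\,\delta(2\delta-1)^{k-1}\le5^{n_p}(2\delta)^k
\]
connected components.
\end{lem}

Standard facts from complexity theory and on the bit size of LP solutions are used as in \cite{AB} and \cite{Sch}.

\section{Convex Encoding of Words}\label{sec:code}

This section encodes words as points on a parabola, in such a way that convex constraints can read them letter by letter.

Fix an alphabet $\{0,\dots,K-1\}$, and let $M=3K$ and $Q=[0,1]^2$. For a letter $a$ and a point $z=(s,h)$, define
\[
f_a(z)=\left(\frac{s+3a}{M},\ \frac{h+6as+9a^2}{M^2}\right),\qquad \Delta(z)=h-s^2 .
\]
Each $f_a$ is affine, maps $Q$ into $Q$, and satisfies $\Delta(f_a(z))=\Delta(z)/M^2$. The \emph{code} of a word is
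\[
\code{a_1\cdots a_L}=f_{a_1}\circ\dots\circ f_{a_L}(0)=(s,s^2),\qquad s=\sum_{j=1}^L3a_jM^{-j}.
\]
Among words of equal length, $s$ is strictly increasing in the lexicographic order. The empty word has code $0$, and trailing zeros do not change a code.

\begin{lem}\label{lem:rigid}
Let $z_0,\dots,z_L\in Q$ with $z_L=0$. Suppose that each pair $(z_{j-1},z_j)$ is written as a convex combination of points of the form $(f_a(z),z)$ with $z\in Q$. Then $\Delta(z_0)\ge0$.

If $\Delta(z_0)=0$, then the $j$th combination gives positive weight to only one letter $a_j$, and $z_j=\code{a_{j+1}\cdots a_L}$ for all $j$. In particular, if $z_0$ is the code of a word of length $L$, then that word is $a_1\cdots a_L$.
\end{lem}
\begin{proof}
Fix $j$. Since $f_a$ is affine, terms with the same letter can be merged, which gives
\[
(z_{j-1},z_j)=\sum_a\lambda_a\,(f_a(z^a),z^a),\qquad z^a=(s_a,h_a)\in Q .
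\]
Every convex combination satisfies the variance identity
\[
\Delta\Big(\sum_a\lambda_az^a\Big)=\sum_a\lambda_a\Delta(z^a)+\sum_{a<b}\lambda_a\lambda_b(s_a-s_b)^2 .
\]
Applying it to both $z_{j-1}$ and $z_j$ results in
\begin{equation}\label{eq:defect}
M^2\Delta(z_{j-1})-\Delta(z_j)=\sum_{a<b}\lambda_a\lambda_b\Big[\big(s_a-s_b+3(a-b)\big)^2-(s_a-s_b)^2\Big]\ge3\sum_{a<b}\lambda_a\lambda_b ,
\end{equation}
where the inequality uses $|s_a-s_b|\le1$. Since $\Delta(z_L)=0$, backward induction gives $\Delta(z_j)\ge0$ for all $j$.

If $\Delta(z_0)=0$, forward induction in \eqref{eq:defect} shows that every $\Delta(z_j)$ and every product $\lambda_a\lambda_b$ with $a<b$ vanishes. Thus $z_{j-1}=f_{a_j}(z_j)$ for a single letter $a_j$. The last claim holds because words of length $L$ have distinct codes.
\end{proof}

\section{Programmable Linear Systems}\label{sec:prog}

This section shows that one time-invariant system of the form \eqref{eq:sys} can carry out any sequence of operations from a finite list. The sequence is stored in the initial state.

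\begin{defn}
An \emph{instruction} on $\R^d$ is a family $\Gamma=(\Gamma(w))_{w\in V}$ of non-empty rational polytopes in $B_\infty^d\times B_\infty^d$. It is \emph{passive} if $\Gamma(w)$ does not depend on $w$. It acts on sets $S\subseteq\R^d$ by
\[
\Gamma[S]=\{\xi\mid\forall w\in V\ \exists\,\xi'\in S:\ (\xi,\xi')\in\Gamma(w)\}.
\]
Given instructions $\Gamma_0,\dots,\Gamma_{K-1}$ and a word $a=a_1\cdots a_N$, let
\[
S(a)=\Gamma_{a_1}[\Gamma_{a_2}[\cdots\Gamma_{a_N}[\R^d]\cdots]] .
\]
The word is a \emph{program} if $\Gamma_{a_1}$ is passive.
\end{defn}

\begin{thm}\label{thm:prog}
For every finite list of instructions there is a rational system \eqref{eq:sys} with $A^2=0$ and the following properties. Its state $x_k$ has a subvector $\xi_k\in\R^d$, which for $k\ge1$ is a copy of a subvector of $u_{k-1}$. For each program $a$ of length $N$, there is a map $\iota_a$ that extends $\xi$ to a state by appending constants. These constants have $O(N)$ bits and are computable in polynomial time. Moreover:
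\begin{enumerate}[i)]
\item With zero input, every trajectory that starts in $\frac14X$ stays in $\frac12X$. In particular, $\frac14X\subseteq C_N$ for all $N$.
\item Every $N$-step trajectory from $\iota_a(\xi)$ that has disturbances in $V$ and satisfies the state and input constraints obeys
\begin{equation}\label{eq:obey}
(\xi_{k-1},\xi_k)\in\Gamma_{a_k}(w_{k-2}),\qquad k=1,\dots,N,
\end{equation}
where $w_{-1}=w^1$.
\item $\iota_a(\xi)\in C_N$ if and only if $\xi\in S(a)$. In that case every admissible strategy has $\xi_1\in S(a_2\cdots a_N)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\theta=(\xi,z,c)\in\R^{d+3}$, where $z$ stores the remaining program and $c$ is a clock. Let $P$ be the rational polytope of all $(\theta,w,\theta')$ such that
\begin{gather}
(\xi,z,w,\xi',z')\in\conv\bigcup_{b,\,i}\big\{(\hat\xi,f_b(\hat z),w^i,\hat\xi',\hat z)\ \big|\ (\hat\xi,\hat\xi')\in\Gamma_b(w^i),\ \hat z\in Q\big\},\label{eq:hull}\\
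c'=2c,\qquad 0\le c'\le1,\qquad z'\le2(1-c')\mathbf 1 .\label{eq:clock}
\end{gather}
Write $P=\{g\ge0\}$ with $g(\theta,w,\theta')=g_0+G_1\theta+G_2w+G_3\theta'$. Scale the rows so that each row of $[g_0\ G_1\ G_2\ G_3]$ has absolute sum at most $\frac12$.

The system has state $x=(\tau,\theta,\omega,y_0,y)$, input $u=(\tau',\theta')$, and dynamics
\begin{equation}\label{eq:dyn}
\begin{gathered}
\tau^+=\tau',\qquad\theta^+=\theta',\qquad\omega^+=\tfrac12w,\qquad y_0^+=2\tau-\tau',\\
y^+=\tau\mathbf 1-(g_0\tau+G_1\theta+2G_2\omega+G_3\theta').
\end{gathered}
\end{equation}
The state influences only $(y_0^+,y^+)$, and $(y_0,y)$ influences nothing. Hence $A^2=0$. Property i) follows from \eqref{eq:dyn} and the scaling of $g$. Define
\[
\iota_a(\xi)=\big(1,\ (\xi,\code a,2^{-N}),\ \tfrac12w^1,\ 0,\ 0\big).
\]

Suppose that $x_k\in X$ has $\tau_k=1$ and $\omega_k=\frac12w_{k-1}$, and that $u_k\in U$. Then $|y_0^+|\le1$ holds exactly when $\tau'=1$. Also, $y^+=\mathbf 1-g(\theta_k,w_{k-1},\theta')$ with $\|g\|\le\frac12$, so $\|y^+\|\le1$ holds exactly when $g\ge0$. Since $P$ lies in the unit hypercube, a trajectory from $\iota_a(\xi)$ satisfies the constraints if and only if
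\begin{equation}\label{eq:inP}
\tau_k=1,\qquad(\theta_{k-1},w_{k-2},\theta_k)\in P,\qquad k=1,\dots,N.
\end{equation}

Along such a trajectory $c_k=2^{k-N}$, so \eqref{eq:clock} forces $z_N=0$. Since $z_0=\code a$, \textbf{Lemma~\ref{lem:rigid}} shows that the convex combination in \eqref{eq:hull} at step $k$ uses only the letter $b=a_k$. Since $w_{k-2}$ is a vertex of $W$, it uses only the index $i$ with $w^i=w_{k-2}$. This proves ii).

Given an admissible strategy, $\xi_k$ depends only on $w_0,\dots,w_{k-2}$, and \eqref{eq:obey} holds on every branch. Backward induction gives $\xi_k\in S(a_{k+1}\cdots a_N)$ for $k=N,\dots,1$. Since $\Gamma_{a_1}$ is passive, $\xi\in S(a)$.

Conversely, let $\xi\in S(a)$. After observing $w_{k-2}$, choose $\xi_k\in S(a_{k+1}\cdots a_N)$ satisfying \eqref{eq:obey}. Set $\tau_k=1$, $z_k=\code{a_{k+1}\cdots a_N}$, and $c_k=2^{k-N}$. The last inequality of \eqref{eq:clock} holds because $c_k\le\frac12$ for $k<N$ and $z_N=0$. Thus \eqref{eq:inP} holds, which proves iii).
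\end{proof}

The next two sections define finitely many instructions, none of which depends on $N$ or on a problem instance. Pad them with zero coordinates to a common dimension $d$. From here on, $\Sigma_p$ denotes the system that \textbf{Theorem~\ref{thm:prog}} assigns to this one list, and $C_N$ denotes its robust controllable sets.

\section{Set Complexity}\label{sec:sets}

This section proves the lower bounds for set representations and feedback laws.

\subsection{Powers of a Relation}

Let $D=[0,1]^r$, and let $R\subseteq D\times D$ be a relation. The power $R^j$ consists of the pairs $(v_0,v_j)$ that can be joined by a sequence $v_0,\dots,v_j$ with all consecutive pairs in $R$. Write $\xi=(v_0,\dots,v_q)\in D^{q+1}$ and
\[
\Ch(R)=\{\xi\mid(v_{i-1},v_i)\in R,\ i=1,\dots,q\}.
\]
Define three instructions by the following conditions on $\xi,\xi'\in D^{q+1}$. In the first, $R$ is a fixed rational polytope with $\Ch(R)\neq\emptyset$.
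\begin{align*}
\ins{load}_R&:\quad\xi\in\Ch(R),\ \ \xi'=0,\\
\ins{pow}(w^i)&:\quad v_0'=v_{i-1},\ \ v_q'=v_i,\\
\ins{read}&:\quad v_0'=v_0,\ \ v_q'=v_q .
\end{align*}
Under $\ins{pow}$, the disturbance selects one link of the chain and the controller must subdivide it. It follows from the definitions that $\ins{load}_R[\R^d]=\Ch(R)$ and that, for every relation $R$,
\begin{equation}\label{eq:pow}
\ins{pow}[\Ch(R)]=\Ch(R^q),\qquad\ins{read}[\Ch(R)]=\{\xi\in D^{q+1}\mid(v_0,v_q)\in R^q\}.
\end{equation}

\begin{lem}\label{lem:section}
Let $N\ge2$ and $L=q^N$. There is an injective affine map $\chi:\R^2\to\R^n$ such that the polygon $\Pi=\{z\mid\chi(z)\in C_N\}$ lies in $\{\Delta\ge0\}$ and meets the parabola $\{\Delta=0\}$ exactly in the codes of the $3^L$ ternary words of length $L$.

Moreover, one fixed input coordinate has the following property. At the state $\chi(\code b)$, for a ternary word $b$ of length $L$, every admissible strategy starts by setting it to the first entry of the code of the last $L/q$ letters of $b$.
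\end{lem}
\begin{proof}
Use the alphabet $\{0,1,2\}$ and $D=Q$, and let
\[
R_0=\conv\bigcup_{a=0}^2\{(f_a(z),z)\mid z\in Q\},\qquad R=R_0^q .
\]
Consider the program $a=\ins{read}\ \ins{pow}^{N-2}\ \ins{load}_R$, and set $\chi(z)=\iota_a(z,0,\dots,0)$. By \eqref{eq:pow} and \textbf{Theorem~\ref{thm:prog}},
\[
\Pi=\{z\mid(z,0)\in R_0^L\}.
\]
This set contains the code of every word of length $L$. \textbf{Lemma~\ref{lem:rigid}} gives the rest of the first claim.

By \textbf{Theorem~\ref{thm:prog}}, the first input contains a chain $\xi_1\in\Ch(R_0^{L/q})$ from $\code b$ to $0$. By \textbf{Lemma~\ref{lem:rigid}}, its block $v_{q-1}$ is the code of the last $L/q$ letters of $b$.
\end{proof}

\subsection{Set Representations}

\begin{thm}\label{thm:sets}
For the system $\Sigma_p$ and every $N\ge2$, the following hold.
\begin{enumerate}[i)]
\item Every constrained zonotope or hybrid zonotope equal to $C_N$ has at least $2^{pN}$ generators, and $(2n+m)2^{pN}$ generators suffice.
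\item $C_N$ has at least $3^{2^{pN}}$ facets. Its numbers of facets and vertices are both $2^{\Theta(2^{pN})}$.
\item Every description of $C_N$ has size $\Omega(2^{pN})$.
\end{enumerate}
\end{thm}
\begin{proof}
The region $\{\Delta\ge0\}$ is strictly convex, so the $3^L$ codes in \textbf{Lemma~\ref{lem:section}} are vertices of $\Pi$.

Restricting a hybrid zonotope to a plane only adds equality constraints. If $C_N$ has $n_g$ continuous and $n_b$ binary generators, then $\Pi$ is a union of at most $2^{n_b}$ polytopes, each with at most $3^{n_g}$ vertices. Every vertex of $\Pi$ is a vertex of one of them. Thus $3^{n_g+n_b}\ge3^L$. Together with \textbf{Lemma~\ref{lem:upper}}, this proves i).

The polytope $C_N$ is full-dimensional, and it has at least as many facets as its planar section $\Pi$ has edges. Each facet is spanned by $n$ vertices, so there are at least $3^{L/n}$ vertices. By \textbf{Lemma~\ref{lem:upper}}, there are at most $3^{(2n+m)L}$ non-empty faces. This proves ii).

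For iii), substitute $x=\chi(s,s^2)$ into a description of $C_N$. The resulting set of pairs $(s,\zeta)$ is defined by $n_p$ polynomials of degree at most $2\delta$. Its projection onto $s$ consists of exactly $3^L$ points, so it has at least $3^L$ connected components. \textbf{Lemma~\ref{lem:bpr}} gives $5^{n_p}(4\delta)^{n_a+1}\ge3^L$, and taking logarithms completes the proof.
\end{proof}

It follows that the factor $2^p$ in the generator count of \cite{RK} is sharp even for a single operation.

\begin{cor}
For every $p\ge1$ and $\gamma<2^p$, there is a zonotope $Z_2$ with $p$ generators and there are constrained zonotopes $Z_1$ with arbitrarily large numbers $n_g$ of generators such that every CG-Rep of $Z_1\ominus Z_2$ has more than $\gamma n_g$ generators.
\end{cor}
\begin{proof}
Assume without loss of generality that $\gamma>1$. Take $Z_2=EW$ and $Z_1=C_N$, represented with the least possible number $g_N$ of generators. If $C_N\ominus EW$ had a CG-Rep with at most $\gamma g_N$ generators for all large $N$, then $g_{N+1}\le\gamma g_N+m+n$. This gives $g_N=O(\gamma^N)$, contradicting \textbf{Theorem~\ref{thm:sets}}.
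\end{proof}

\begin{exmp}\label{ex:seven}
The mechanism needs only seven states if mixed constraints and a target set are allowed. Take the state $(v_0,v_1,v_2,\omega)\in Q^3\times[-1,1]$, the input $u=(v_0',v_1',v_2')\in Q^3$, a scalar disturbance $|w|\le1$, and the dynamics $x^+=(u,w)$. Impose
\[
\|(v_0',v_2')-(v_0,v_1)\|\le\tfrac{1+\omega}2,\qquad\|(v_0',v_2')-(v_1,v_2)\|\le\tfrac{1-\omega}2,
\]
with the target $\Ch(R_0)\times[-1,1]$. At $\omega=\pm1$, these constraints are the two cases of $\ins{pow}$. By \eqref{eq:pow}, the section of the $N$-step set at $\omega=-1$ and $v_1=v_2=0$ is $\{v_0\mid(v_0,0)\in R_0^{2^N}\}$. After eight steps, the set has at least $3^{256}>10^{122}$ facets.
\end{exmp}

\begin{rem}\label{rem:three}
Doubly exponential growth is impossible for $n\le3$. A Pontryagin difference only changes the right-hand side of an H-Rep, and a polytope in $\R^3$ given by $n_h$ inequalities has $O(n_h)$ faces. The other operations in \eqref{eq:rec} multiply the number of faces by at most a constant. Hence the number of faces is $2^{O(N)}$. The same argument applies with mixed constraints and a polytopic target.
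\end{rem}

\subsection{Feedback Laws}

A controller does not need to represent $C_N$, so it could conceivably be much simpler than the set. Call a function $\kappa$, defined on any superset of $C_N$, an \emph{admissible feedback law} if $\kappa(x)\in U$ and $Ax+B\kappa(x)+Ew\in C_{N-1}$ for all $x\in C_N$ and $w\in W$. No optimality or continuity is required.

\begin{thm}\label{thm:feedback}
For the system $\Sigma_p$ and $N\ge2$, every description of the graph of an admissible feedback law has size $\Omega(2^{pN})$. Every piecewise affine admissible feedback law uses at least $\frac12\,3^{2^{p(N-1)}}$ distinct affine maps.
\end{thm}
\begin{proof}
Let $\phi(s)$ be the coordinate of $\kappa(\chi(s,s^2))$ identified in \textbf{Lemma~\ref{lem:section}}, wherever it is defined. At the code of a word $b$, $\phi$ vanishes exactly when $b$ ends in $L/q$ zeros. There are $3^{L-L/q}\ge3^{L/2}$ such words. Between any two of them, in the lexicographic order, lies a word at which $\phi\ne0$. Thus $\{s\mid\phi(s)=0\}$ has at least $3^{L/2}$ connected components.

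This set is the projection of a set of triples $(s,u,\zeta)$ defined by $n_p+1$ polynomials of degree at most $2\delta$. \textbf{Lemma~\ref{lem:bpr}} gives $5^{n_p+1}(4\delta)^{n_a+m+1}\ge3^{L/2}$, which proves the first claim.

On the $3^L$ codes, $\phi$ takes $3^{L/q}$ values, each of them $3^{L-L/q}$ times. An affine function of $\chi(s,s^2)$ has degree at most two in $s$, so it is either constant or takes each value at most twice. It therefore agrees with $\phi$ on at most
\[
\max\{3^{L-L/q},\ 2\cdot3^{L/q}\}\le2\cdot3^{L-L/q}
\]
codes. Hence at least $\frac12\,3^{L/q}$ affine maps are needed.
\end{proof}

In particular, a ReLU network that is admissible on all of $C_N$ needs $\Omega(2^{pN})$ neurons, whatever its depth and weights.

\section{Computational Complexity}\label{sec:comp}

This section considers the problem of testing a single initial state. The system is fixed. An instance consists of a rational point $x$ in binary and a horizon $N$ in unary.

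\subsection{Exact Membership}

\begin{thm}\label{thm:exp}
For the system $\Sigma_p$, deciding whether $x\in C_N$ is EXPTIME-complete. Moreover, there is a constant $\gamma>0$ such that no deterministic Turing machine decides all instances of length $\ell$ in time $O(2^{\gamma\ell})$.
\end{thm}
\begin{proof}
\textbf{Lemma~\ref{lem:upper}} places the problem in EXPTIME. For hardness, fix a language that is EXPTIME-hard and is decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$. The disjoint union of a padded EXPTIME-complete language and a language from the time hierarchy theorem has these properties. Fix a deterministic one-tape machine that decides it within $T=2^{c\ell}$ steps on inputs of length $\ell\ge1$, where $c$ is an integer constant.

\emph{Step 1: Configurations as words.} Label each tape cell by its symbol, together with the machine state if the head is on that cell. Number the labels $0,\dots,K-1$, with $0$ for a blank cell without the head. One machine step updates each label by a fixed function $F$ of that label and its two neighbors, and halted configurations remain unchanged.

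Place the input in cells $1,\dots,\ell$, and let $b^t$ be the configuration at time $t$, shifted $t$ cells to the right. Then $b^t$ vanishes outside cells $1,\dots,\ell+2t$, and
\begin{equation}\label{eq:ca}
b^{t+1}_j=F(b^t_{j-2},b^t_{j-1},b^t_j).
\end{equation}
Consequently, for every $L$, the first $L$ letters of $b^t$ determine the first $L$ letters of $b^{t+1}$. Call a letter \emph{allowed} if it does not contain the rejecting state.

\emph{Step 2: One machine step.} Let $D=[0,1]^{K^2}\times Q\times Q$, with points $v=(\pi,z,\bar z)$. Index the unit vectors $e_{\alpha\beta}$ of $\R^{K^2}$ by pairs of letters. Let $R$ be the convex hull of all pairs
\begin{equation}\label{eq:cell}
\Big(\big(e_{\alpha\beta},\,f_a(z),\,f_{F(\alpha,\beta,a)}(\bar z)\big),\ \big(e_{\beta a},\,z,\,\bar z\big)\Big),
\end{equation}
where $z,\bar z\in Q$, the letters $\alpha,\beta$ are arbitrary, and $a$ is allowed. This is a fixed rational polytope.

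Let $b$ be a word of length $L$, and let $b'$ be its image under \eqref{eq:ca}, with $b_{-1}=b_0=0$. The claim is that
\begin{equation}\label{eq:sweep}
\exists\,\pi:\ \big((e_{00},\code b,\bar z),(\pi,0,0)\big)\in R^L
\quad\Longleftrightarrow\quad
\text{all letters of $b$ are allowed and }\bar z=\code{b'}.
\end{equation}
The implication from right to left follows by using \eqref{eq:cell} with $a=b_j$ at step $j$.

For the other implication, take a sequence $v_0,\dots,v_L$ witnessing the left side, and write each step as a convex combination of pairs \eqref{eq:cell}. \textbf{Lemma~\ref{lem:rigid}}, applied to the middle blocks, shows that step $j$ uses only $a=b_j$. In particular, $b_j$ is allowed. If $\pi_{j-1}=e_{b_{j-2}b_{j-1}}$, then step $j$ also uses only $(\alpha,\beta)=(b_{j-2},b_{j-1})$. Hence $\pi_j=e_{b_{j-1}b_j}$ and $\bar z_{j-1}=f_{b'_j}(\bar z_j)$. Induction on $j$, together with $\bar z_L=0$, gives $\bar z_0=\code{b'}$.

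\emph{Step 3: Exponentially many machine steps.} Use $\ins{load}_R$ and $\ins{pow}$ on $D^{q+1}$, together with
\begin{align*}
\ins{wire}(w^i)&:\quad v_0'=(e_{00},z_{i-1},z_i),\ \ v_q'\in[0,1]^{K^2}\times\{0\}\times\{0\},\\
\ins{start}&:\quad v_0'=v_0,
\end{align*}
where $z_i$ is the middle block of $v_i$. Choose $k=O(\ell)$ with $L=q^{k+1}>\ell+2T$, and consider the program
\[
a=\ins{start}\ \ \ins{pow}^{k}\ \ \ins{wire}\ \ \ins{pow}^{k}\ \ \ins{load}_R,\qquad N=2k+3 .
\]
By \eqref{eq:pow}, its last $k+2$ instructions produce $\Ch(\tilde R)$. Here $\tilde R$ relates two points with middle blocks $z$ and $\tilde z$ exactly when $((e_{00},z,\tilde z),(\pi,0,0))\in R^L$ for some $\pi$. Applying \eqref{eq:pow} again, $S(a)$ consists of those $\xi\in D^{q+1}$ for which a sequence of $L$ steps of $\tilde R$ starts at $v_0$.

Let $\xi$ have $v_0=(0,\code{b^0_1\cdots b^0_L},0)$ and all other blocks zero. By \eqref{eq:sweep} and induction on $t$, $\xi\in S(a)$ if and only if the first $L$ letters of each of $b^0,\dots,b^{L-1}$ are allowed. Since $L>\ell+2T$, this holds if and only if the machine accepts. By \textbf{Theorem~\ref{thm:prog}}, the machine accepts if and only if $\iota_a(\xi)\in C_N$.

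Trailing zeros do not change a code, so $\xi$ has $O(\ell)$ bits. The instance $(\iota_a(\xi),N)$ therefore has length $O(\ell)$ and is computable in polynomial time. Both claims follow from the choice of the language.
\end{proof}

\subsection{Approximate Membership}

The preceding proof uses control inputs with exponentially many digits. The next result identifies the complexity that remains when only polynomially many digits matter.

\begin{thm}\label{thm:pspace}
For the system $\Sigma_p$, the following promise problem is PSPACE-complete. Given $x$, $N$, and a rational $\epsilon\in(0,1)$ in binary, distinguish $x\in C_N$ from $\operatorname{dist}(x,C_N)>\epsilon$.
\end{thm}
\begin{proof}
\emph{Step 1: Membership in PSPACE.} Points outside $X$ can be rejected, so let $x\in X$. If $x\in C_N$, scale the initial state and an admissible strategy by $1-\epsilon$. Each resulting trajectory is a convex combination of an admissible trajectory and the zero-input trajectory from the origin. By \textbf{Theorem~\ref{thm:prog}} i), it stays in $(1-\frac\epsilon2)X$.

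Since $A^2=0$, rounding the inputs toward zero on a grid of mesh $\epsilon/(2\|B\|+2\|AB\|)$ preserves the constraints. Thus the controller wins the finite game that starts at $(1-\epsilon)x$ and uses grid inputs and vertex disturbances. Conversely, winning this game implies $(1-\epsilon)x\in C_N$, and hence $\operatorname{dist}(x,C_N)\le\epsilon$. Depth-first search solves the game in polynomial space.

\emph{Step 2: A game against nature.} Start from a quantified Boolean formula in 3-CNF. Let $n_j$ be the number of true literals in clause $j$, and add two innermost existential bits $e_j,e_j'$ for each clause. The equation
\[
\sum_j4^j(n_j+e_j+e_j'-3)=0
\]
holds only if every term vanishes, because each bracket has absolute value at most $3$. The formula is therefore equivalent to a quantified equation $\alpha_0+\sum_{i=1}^k\alpha_ib_i=0$ in bits $b_1,\dots,b_k$, with integer coefficients of polynomial length.

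Choose $\ell$ of polynomial size with $2^\ell>\sum_i|\alpha_i|$, and let $\eta=4^{-\ell}$ and $\mu=2^{-k}\eta$. For a full assignment $b$, define
\[
s=2^{-\ell}\Big(\alpha_0+\sum_i\alpha_ib_i\Big),\qquad J(b)=\max\{0,\eta-s^2\}.
\]
Then $J(b)=\eta$ if the equation holds, and $J(b)=0$ otherwise. For a proper prefix $b$, let $J(b)$ be the maximum of $J(b0)$ and $J(b1)$ if the next bit is existential, and their average if it is universal. All values are multiples of $\mu$ in $[0,\eta]$. The formula is true if and only if $J(\emptyset)=\eta$.

\emph{Step 3: The program.} Let $\xi$ contain five coordinates that store $(s,r,s^2,sr,r^2)$, one that stores $\eta$, and three budgets $\beta,\beta_0,\beta_1$. An affine update of $(s,r)$ induces an affine update of the five stored monomials. Hence the following are instructions, where unmentioned coordinates are unchanged and $\sigma\in\{0,1\}$ indicates whether the first entry of $w$ is positive:
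\begin{align*}
\ins{digit}_j&:\quad r\mapsto(r+j)/2\qquad(j=-1,0,1),\\
\ins{max}(w)&:\quad(s,r)\mapsto(s+\sigma r,0),\\
\ins{split}&:\quad\beta_0',\beta_1'\text{ are free subject to }\beta_0'+\beta_1'\le2\beta,\\
\ins{avg}(w)&:\quad(s,r)\mapsto(s+\sigma r,0),\ \ \beta'=\beta_\sigma,\\
\ins{test}&:\quad\beta\ge0,\ \ \beta\ge\eta-s^2 .
\end{align*}
The last constraint is linear in the stored coordinates.

Start from $s=2^{-\ell}\alpha_0$, $r=0$, $\beta=\eta-\mu$, and $\beta_0=\beta_1=0$. For $i=1,\dots,k$, the program first builds $r=2^{-\ell}\alpha_i$ with $\ell$ digit instructions. It then executes $\ins{max}$ if $b_i$ is existential, and $\ins{split}$ followed by $\ins{avg}$ if $b_i$ is universal. The disturbance thereby chooses $b_i=\sigma$. The program ends with $\ins{test}$. Let $N$ be its length, and let $x$ be the corresponding initial state.

If the formula is false, then $\beta\ge J(\emptyset)$. The controller maintains $\beta\ge J(b)$ for the current prefix $b$ by choosing $\beta_0'=J(b0)$ and $\beta_1'=J(b1)$ at each split. All coordinates remain in $[-1,1]$, and the test is passed. Hence $x\in C_N$.

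\emph{Step 4: The gap.} Suppose that the formula is true, and let the disturbance act as follows at the prefix $b$. At $\ins{max}$, it selects a bit that maximizes $J$. At $\ins{avg}$, it selects $0$ if $\beta_0\le J(b0)-\mu$, and it selects $1$ otherwise. In the second case $\beta_0\ge J(b0)-\mu$. Call the non-strict inequality that applies the \emph{recorded inequality}.

Take any $\tilde x\in C_N$, and play an admissible strategy for $\tilde x$ against this rule. This produces a fixed disturbance sequence and at most $k$ recorded inequalities. Let $Y$ be the polytope of all trajectories, with arbitrary initial state $x_0$, that have this disturbance sequence and satisfy the state constraints, the input constraints, and the recorded inequalities. Then $Y$ contains a trajectory starting at $\tilde x$, and its defining inequalities have polynomial bit length.

No trajectory in $Y$ starts at $x$. Such a trajectory would obey the program, by \textbf{Theorem~\ref{thm:prog}} ii), and would initially satisfy $\beta\le J(b)-\mu$. This inequality is preserved at $\ins{max}$, and at $\ins{avg}$ when $0$ is selected. When $1$ is selected,
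\[
\beta_1\le2\beta-\beta_0\le2J(b)-2\mu-J(b0)+\mu=J(b1)-\mu .
\]
Thus the inequality holds at the end, which violates $\ins{test}$.

The minimum of $\|x_0-x\|$ over $Y$ is therefore the positive optimal value of an LP of polynomial bit length. It exceeds $\epsilon=2^{-\nu}$, where $\nu$ is a fixed polynomial in the length of the formula and does not depend on $\tilde x$. Hence $\operatorname{dist}(x,C_N)>\epsilon$. Since PSPACE is closed under complement, the problem is PSPACE-hard.
\end{proof}

\begin{cor}
Unless $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$, the sets $C_N$ cannot be approximated within Hausdorff distance $\epsilon$, for all $N$ and $\epsilon$, by rational hybrid zonotopes of bit length polynomial in $N$ and $\log(1/\epsilon)$.
\end{cor}
\begin{proof}
The reduction above uses polynomially many horizons and one tolerance $\epsilon$ for each formula length. Give an $\frac\epsilon2$-approximation for each of these horizons as advice. Deciding whether $x$ is within $\frac\epsilon2$ of it is a mixed-integer linear feasibility problem, which lies in NP. The answer distinguishes the two cases of \textbf{Theorem~\ref{thm:pspace}}.
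\end{proof}

\section{Application to Single-Input Systems and Quantified Linear Programs}\label{sec:app}

The system $\Sigma_1$ has a scalar disturbance but many control inputs. These inputs can be supplied one at a time, at the cost of a constant factor in the horizon.

\begin{thm}\label{thm:siso}
There is a rational system \eqref{eq:sys} with $m=p=1$ and nilpotent $A$ for which membership in the robust controllable sets $\hat C_N$ is EXPTIME-complete. For a fixed integer $\rho$ and all $N\ge2$, the set $\hat C_{\rho N}$ has at least $3^{2^N}$ facets, and every CG-Rep of it has at least $2^N$ generators.
\end{thm}
\begin{proof}
Take the polytope $P$ of $\Sigma_1$, and let $\rho=d+4$. A shift register $r$ stores the last $2\rho$ pairs $(u_k,\frac12w_k)$, oldest first. For $j=1,\dots,\rho$, let $P_j$ be the set of registers whose input entries in positions $j$ and $j+\rho$ equal $1$ and whose other entries lie in $[-\frac12,\frac12]$.

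In $P_1$, the input entries have the form $(1,\frac12\theta,1,\frac12\theta')$. Add to $P_1$ the requirement $(\theta,w,\theta')\in P$, where $\frac12w$ is the disturbance entry in position $\rho+1$. The polytope
\[
\hat P=\conv\Big(\tfrac34B_\infty^{4\rho}\cup\bigcup_j\big(P_j\cup(-P_j)\big)\Big)
\]
is symmetric and full-dimensional, so $\hat P=\{r\mid\|Hr\|\le1\}$ for a rational matrix $H$. Use the state $(r,y)$, where $r^+$ is the shifted register and $y^+=Hr^+$. Then $A$ is nilpotent, and the next state lies in the unit box exactly when $r^+\in\hat P$.

A point of $\hat P$ whose input entry in position $j$ or $j+\rho$ equals $1$ lies in $P_j$, because that entry is at most $\frac34$ on all other sets in the union. Start with input entries $(0,\dots,0,1,\frac12\theta_0)$, where $\theta_0=(\xi,\code a,2^{-N})$, and with all other coordinates zero. By induction, the constraints hold for $\rho N$ steps exactly when the inputs form $N$ blocks $(1,\frac12\theta_k)$ with $(\theta_{k-1},w,\theta_k)\in P$. Here $w$ is the disturbance that accompanies the leading $1$ of block $k$.

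That disturbance is revealed after $\theta_{k-1}$ is chosen and before $\theta_k$ is chosen. All other disturbances have no effect on the constraints. This is the game \eqref{eq:inP}, except that the first disturbance is now free, which does not matter because the first instruction is passive. The initial state therefore lies in $\hat C_{\rho N}$ if and only if $\xi\in S(a)$. The facet and generator bounds of \textbf{Theorem~\ref{thm:sets}} and the reduction of \textbf{Theorem~\ref{thm:exp}} now apply as before.
\end{proof}

A \emph{quantified linear program} \cite{Sub} is a conjunction of rational linear inequalities, preceded by existential quantifiers over the reals and universal quantifiers over bounded closed intervals. Deciding its truth is the feasibility problem of multistage adjustable robust linear programming with box uncertainty in the right-hand side.

\begin{cor}
Deciding the truth of a quantified linear program is EXPTIME-complete.
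\end{cor}
\begin{proof}
For $\Sigma_1$, the statement $x\in C_N$ is the sentence
\[
\exists u_0\ \forall w_0\in[-1,1]\ \cdots\ \exists u_{N-1}\ \forall w_{N-1}\in[-1,1]:\quad u_0,\dots,u_{N-1}\in U,\ \ x_0,\dots,x_N\in X,
\]
with $x_0=x$ and the other states eliminated using \eqref{eq:sys}. Hardness follows from \textbf{Theorem~\ref{thm:exp}}.

Conversely, both types of quantifier preserve convexity, so each universal variable can be restricted to the endpoints of its interval. Expanding the scenario tree gives an LP of exponential size.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

In the worst case, the doubling of a constrained zonotope under each generator of a Pontryagin difference cannot be avoided. For one fixed stable system with box constraints, redundancy removal, binary generators, and nonlinear constraints can improve on the exact construction of \cite{RK} by at most a constant factor. Testing a single state exactly requires exponential time, and testing it to a precision given in binary is PSPACE-complete. Scalable methods for general systems must therefore accept approximation or exploit additional structure.

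Two questions remain open. With mixed constraints and a polytopic target, the smallest state dimension that permits doubly exponential growth lies between four and seven, by \textbf{Remark~\ref{rem:three}} and \textbf{Example~\ref{ex:seven}}. It is also unknown whether this growth persists on an open set of system matrices.

\end{document}
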